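\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{\mathrm{CS}}

\title{\bf A First Welfare Theorem and Sharp Loss Bounds for Descending Prices in GPU Clouds with Forward-Looking Poisson Tenants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pricing models for multi-tenant GPU platforms usually let each tenant buy on arrival or leave. Tenants that care little about delay can instead wait for a better price, unseen by the platform. We study the resulting Stackelberg game with Poisson arrivals of single-job tenants, each with a bounded private value and a strictly positive private delay cost. The pricing rule uses no demand model: whenever a service slot opens, the price descends, in negligible time, until somebody buys. If capacity does not react to past prices, every Nash equilibrium maximizes long-run welfare among all strategy profiles, up to an error that vanishes with the price tick. This holds under publicly observed demand bursts. In a stationary market of size $n$, equilibria exist for every positive tick. If the value density is regular at the target price and the tick is small, every equilibrium falls short of the fluid welfare and of the single-price fluid profit by at most a constant times
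\[
\ell=\inf_{0<a\le1}\Big\{na^2+\int_0^1\frac{dz}{a+G(z)}\Big\},
\]
where $G$ is the distribution of delay costs. Up to an additive constant, no scheduler improves this order for welfare. No mechanism with any scaling policy improves it for profit, provided that launching capacity is costly and all delay classes share the target price as a nondegenerate monopoly price. Depending on $G$, the order of $\ell$ ranges from a constant to $n^{1/3}$, the known optimal order for myopic tenants.
\end{abstract}

\section{Introduction}

A GPU cloud platform must absorb random demand without long delays and without much idle hardware. Its two instruments are price and capacity. Capacity is slow and costly to change, so much depends on what price can do.

Yan, Yorulmaz, Zhou, and Ba\c{s}ar \cite{yan} model this problem as a large-population Stackelberg game. They observe that delay-insensitive tenants keep submitting work under any congestion. They then derive a guardrail, computed from a demand model, that keeps the backlog drainable. Their model is deterministic and their tenants are myopic. However, the tenants responsible for residual demand are those that lose least by postponing a submission. Once prices vary, they have a reason to wait, and they form a backlog that the platform cannot observe.

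We therefore study the stochastic game in which tenants choose when to buy and when to give up. Its equilibria are hard to describe, since each tenant has two private parameters and must infer the hidden backlog from past prices. We show that their performance can be determined without describing them. Under a descending price, every equilibrium uses the capacity essentially as well as cooperating tenants could with the same information. In a regular stationary market this is enough to match the order of loss of a fully informed scheduler. That order is governed by the share of nearly delay-insensitive tenants, and it improves as the share grows.

\medskip\noindent\textbf{Related Work.}\hspace{0.5em}
For myopic customers with a common delay cost, Kim and Randhawa \cite{kim} show that dynamic pricing reduces the revenue loss in a market of size $n$ from order $n^{1/2}$ to order $n^{1/3}$. Qu and Varma \cite{qu} prove the $n^{1/3}$ lower bound without structural assumptions on how price depends on the queue. The gradual admission control in Lemma~\ref{lem:line} is of the kind used in these papers. Shifting delay to patient customers is a classical idea, implemented through priority menus or priority auctions that customers enter on arrival \cite{mw,am,afeche}. For forward-looking buyers with common time preferences, optimal posted prices and efficient auction equilibria are constructed in \cite{board,said}; see also the survey \cite{che}.

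Guarantees for all equilibria of sequential first-price auctions with unit-demand bidders are known up to constant factors of the full-information optimum \cite{plst,st}. Certain large static auctions are asymptotically efficient \cite{large}. Our proof uses the deviation method of this literature, and in particular the idea of deriving a bid from the equilibrium price distribution \cite{ffgl}. It also uses the fact that a member of a Poisson population sees the others as an outsider would \cite{poisson}, which underlies efficiency results for competing auctions \cite{agv}. The new step is a dynamic deviation that loses no constant factor.

\medskip\noindent\textbf{Contributions.}\hspace{0.5em}
For Poisson single-job tenants with bounded values and positive delay costs, we prove the following.
\begin{itemize}[leftmargin=2em]
\item If capacity depends only on the public demand state, every equilibrium of the descending price is drainable. Up to a tick error, it maximizes welfare among all strategy profiles, and its gap to a fully informed scheduler is at most of the order of the square root of capacity (Theorem~\ref{thm:welfare}).
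\item In a stationary market with a regular value density and a small tick, every equilibrium loses $O(\ell)$ in both welfare and profit, uniformly in $G$ (Theorem~\ref{thm:upper}). Equilibria exist for every positive tick.
\item Up to an additive constant, this order is optimal for welfare. If the target is a common nondegenerate monopoly price, it is also optimal for profit among all mechanisms with costly scaling (Theorem~\ref{thm:lower}). In that setting, service in arrival order at constant capacity loses at least order $n^{1/3}$ whenever a fixed share of tenants is delay-sensitive.
\end{itemize}

\section{Model and Problem Formulation}

Time is continuous and the system starts empty. An exogenous, publicly observed process $\omega=(\omega_t)$ describes demand conditions, such as bursts. We use long-run averages, and $o(1)$ and $o(T)$ refer to the limit $T\to\infty$.

\subsection{Large-Population Demand with Forward-Looking Tenants}

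A tenant has one job, an arrival time $t$, a value $v\in[0,\bar v]$, and a delay cost $\delta\in(0,1]$. It also has an independent seed for private randomization. Given $\omega$, tenants arrive as a Poisson process with intensity $dt\,\rho_t(dv,d\delta)$. The measure $\rho_t$ is determined by $\omega$ up to time $t$ and is bounded by a fixed finite measure $\bar\rho$. We call such a family $\rho$ a \emph{population}.

A tenant may leave for good at any time. If it is served after waiting for a time $w$, its payoff is $v-\delta w$ minus its payment. If it leaves unserved, the term $v$ is absent. We write $Q_t$ for the number of waiting tenants.

We use the Mecke formula \cite[Theorem 4.1]{lp}, conditionally on $\omega$. For a Poisson process $\Phi$ with intensity $m$ and measurable $g\ge0$, it states that
\begin{equation}\label{eq:mecke}
\E\sum_{\theta\in\Phi}g(\theta,\Phi)=\int\E\,g(\theta,\Phi\cup\{\theta\})\,m(d\theta).
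\end{equation}
Thus each tenant can be studied as one extra tenant added to the system.

\subsection{Service and Provisioning}

As in \cite{yan}, the active GPUs form a pooled server. Let $s_t\ge0$ be its rate. The $k$th \emph{slot} opens at the first time $t_k$ at which $\int_0^{t_k}s_t\,dt=k$. It serves one job or is lost. Let $N_T$ be the number of slots by time $T$.

Capacity costs $c>0$ per unit and unit time. Each unit of increase in $s_t$ costs $\kappa>0$, the charge for passing through the setup pipeline. Setup lags and scale-down inertia may further restrict the path of $s_t$; our arguments do not depend on their form.

We use three performance measures:
\begin{itemize}[leftmargin=2em]
\item the welfare $W_T$, the expected value of the jobs served by $T$ minus the expected waiting cost accrued by $T$;
\item the expected revenue $R_T$ by time $T$;
\item the profit $\Pi_T$, which is $R_T$ minus the expected capacity and setup costs by time $T$.
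\end{itemize}
A \emph{scheduler} is a benchmark without incentive constraints. It observes $\omega$ and all types as they arrive, chooses capacity, and decides whom to serve or dismiss.

\subsection{The Leader's Pricing Rule}

Fix a tick $\varepsilon\in[0,1]$. The allowed prices are $\varepsilon\mathbb Z\cap[0,\bar v]$, or all of $[0,\bar v]$ if $\varepsilon=0$.

\begin{definition}[Descending clock]
At each slot the posted price runs down through the allowed prices, in zero time, until a waiting tenant accepts. Ties are broken by independent uniform numbers. The platform announces only whether the slot was sold and the price $p_k$. We set $p_k=0$ if it was not sold.
\end{definition}

Each slot is thus a Dutch auction, and a tenant's \emph{bid} is the price at which it would accept. Whenever the clock is used, we assume that $s_t$ is determined by the past of $\omega$ and that
\[
\bar s:=\limsup_{T\to\infty}\frac1T\,\E\int_0^Ts_t\,dt<\infty .
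\]

A \emph{strategy} specifies when to bid, abstain, or leave. It may depend on the seed, the past of $\omega$, and all earlier announcements, including those made before the tenant arrived. A \emph{profile} measurably assigns a strategy to each $(t,v,\delta)$. Given a profile, let $u(t,v,\delta)$ be the supremum of the expected payoffs available to an extra tenant, conditional on $\omega$ up to time $t$. The profile is an \emph{equilibrium} if almost every tenant attains this value. For any population $\rho'$, not necessarily the true one, put
\[
\CS_T(\rho'):=\E\int_0^T\!\!\int u(t,v,\delta)\,d\rho'_t\,dt .
\]

The clock has the following \emph{no-trace property}: until an extra tenant buys, the announcements and the actions of all other tenants are exactly as they would be without it.

\section{Drainability and Efficiency of Equilibria}

We first show that the hidden backlog drains. We then compare equilibria with an auxiliary system that has no prices, and finally show that this system can reproduce any strategy profile.

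\subsection{Drainability of the Hidden Backlog}

\begin{proposition}\label{prop:drain}
Every equilibrium is drainable, in the sense that $\E Q_T=o(T)$. Moreover,
\begin{equation}\label{eq:account}
\CS_T(\rho)+R_T\le W_T+o(T).
\end{equation}
\end{proposition}
\begin{proof}
A tenant can leave on arrival and payments are nonnegative, so $\delta\,\E w\le\bar v$. By Markov's inequality and \eqref{eq:mecke},
\[
\E Q_T\le\int_0^T\!\!\int\min\{1,\bar v/(\delta\tau)\}\,d\bar\rho\,d\tau .
\]
Since $\delta>0$, the inner integral tends to zero as $\tau\to\infty$. This proves the first claim.

By \eqref{eq:mecke}, $\CS_T(\rho)$ is the total expected payoff of the tenants arriving by $T$. In expectation they pay at least $R_T$. They bear all the waiting cost accrued by $T$, and at most $Q_T$ of them are served later. Hence $\CS_T(\rho)+R_T\le W_T+\bar v\,\E Q_T$.
\end{proof}

The condition $\delta>0$ cannot be dropped. Suppose that all tenants have $\delta=0$ and arrive at a constant rate above a constant positive capacity. Let everybody bid zero forever. A tenant's chance at slot $k$ is then of order $1/k$, so it is served for free with probability one. This is an equilibrium with no revenue and a linearly growing backlog. It is the forward-looking form of the failure identified in \cite{yan}.

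\subsection{Plans and a Comparison Inequality}

Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of $\omega$.

\begin{definition}[Plan]
A \emph{plan} for a population $\rho'$ tells each tenant when to leave and which number $q\in[0,1]$ to name at each slot. Decisions depend on the tenant's arrival time, type and seed, on the past of $\omega$, and on the variables $U_j$ of earlier slots. A tenant naming $q$ at slot $k$ is served if $U_k<q$.

With $\omega$ and $(U_j)$ fixed, the \emph{mass} of a set of tenants is its measure under $dt\,\rho'_t$ and the law of the seed. Let $\nu_k(A)$ be the mass of tenants present at slot $k$ that name a number in $A$. The plan is \emph{feasible} if, almost surely,
\begin{equation}\label{eq:feasible}
q\,\nu_k(dq)\le dq\quad\text{on }(0,1]\text{ for every }k.
\end{equation}
Its welfare $W_T^{\rm plan}$ is defined like $W_T$, with masses in place of counts.
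\end{definition}

The basic example is a \emph{line}. Order some of the tenants present, using seeds to break ties. A tenant with mass $m$ ahead of it names $e^{-m}$, and tenants outside the line name zero. Since $m$ is distributed as Lebesgue measure on an interval, \eqref{eq:feasible} holds. Slot $k$ serves the first $\xi_k:=-\log U_k$ units of mass, and the $\xi_k$ are independent exponential variables of mean one.

The next lemma shows that tenants can carry out any feasible plan against the actual prices, and that in total this costs them essentially no more than the actual revenue. Define the tick error by $e(0):=0$ and
\[
e(\varepsilon):=\sqrt\varepsilon\,\big[1+\bar v\,(1+\log(1/\varepsilon))\big].
\]

\begin{lemma}[Comparison]\label{lem:compare}
For every profile, every population $\rho'$, and every feasible plan for $\rho'$,
\[
\CS_T(\rho')+R_T\ \ge\ W_T^{\rm plan}-e(\varepsilon)\,\E N_T .
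\]
\end{lemma}
\begin{proof}
Let $(p_k)$ be the prices under the profile, with no extra tenant. Fix $h>0$ and let $J_1,J_2,\dots$ be uniform on $[0,h]$, independent of each other and of everything else. Let $F_k$ be the distribution function of $p_k-J_k$, conditional on $\omega$ and the first $k-1$ announcements. It is continuous, and it depends on $\omega$ only up to time $t_k$. Set
\[
U_k:=F_k(p_k-J_k).
\]
Then $U_k$ is uniform and independent of $\omega$, the earlier announcements, and $J_1,\dots,J_{k-1}$. Thus $(U_k)$ has the law required by a plan.

\emph{The deviation.} An extra tenant draws $(J_k)$ privately, computes $(U_k)$ from the announcements, and follows the plan until time $T$, when it leaves. If the plan names $q=0$, it abstains. If the plan names $q>0$ at slot $k$, it computes
\[
b:=F_k^{-1}(q)+J_k,\quad\text{rounded down to }\varepsilon\mathbb Z\text{ if }\varepsilon>0 .
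\]
It bids $b$ if $0\le b\le v$ and abstains otherwise. If $p_k\le b$ and it has not bought, it leaves.

Since $p_k$ is an allowed price, the events $\{p_k\le b\}$ and $\{U_k<q\}$ agree almost surely. If $p_k>b$, the tenant does not buy, and by the no-trace property it observes $p_k$ and can continue. So it exits exactly when the plan does, and it bears the same waiting cost. On $\{U_k<q\}$, its value received minus its payment is at least
\[
v-b-\bar v\,\mathbf 1\{p_k=b\}.
\]
This includes the case $b>v$, in which it receives zero.

\emph{The total cost.} The joint law of $(\omega,(p_k),(J_k))$ is the same for every extra tenant. We may therefore use one copy of these variables when integrating over $\rho'$. Condition on $\omega$ and on the announcements and the $J_j$ before slot $k$; this fixes $F_k$ and $\nu_k$. We have $b\le F_k^{-1}(q)+h$, and the right side is nonnegative. By \eqref{eq:feasible}, the terms $b$ at slot $k$ have total conditional mean at most
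\[
\int\big(F_k^{-1}(q)+h\big)\,q\,\nu_k(dq)\le\int_0^1F_k^{-1}(q)\,dq+h .
\]
The last integral is the conditional mean of $p_k-J_k$, so it is at most that of $p_k$.

Since $J_k$ is independent of $p_k$, a tie $p_k=b$ has conditional probability at most $\min\{q,\varepsilon/h\}$. If $\varepsilon>0$, take $h=\sqrt\varepsilon$. The tie terms at slot $k$ then total at most
\[
\bar v\int_0^1\min\{q,\sqrt\varepsilon\}\,\frac{dq}q=\bar v\sqrt\varepsilon\,\big(1+\tfrac12\log(1/\varepsilon)\big).
\]
Sum over the slots before $T$, and use that $u$ is at least the payoff of the deviation. If $\varepsilon=0$, ties have probability zero and we let $h\downarrow0$.
\end{proof}

\subsection{A First Welfare Theorem}

\begin{lemma}\label{lem:profile}
For every profile, with any tick, there is a feasible plan for $\rho$ with the same welfare $W_T$ for all $T$.
\end{lemma}
\begin{proof}
Call the pair (bid, tie-breaking number) a \emph{score}, and order scores lexicographically. Let $M_k$ be the winning score at slot $k$, or a least element $\bot$ if the slot is unsold. Let $H_k$ be the distribution function of $M_k$ given $\omega,M_1,\dots,M_{k-1}$. It depends on $\omega$ only up to $t_k$. Its only possible atom is $\bot$, since the tie-breaking numbers are fresh and uniform.

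Put $U_k=H_k(M_k)$ if the slot is sold, and otherwise draw $U_k$ uniformly from $(0,H_k(\bot))$. These variables are uniform, independent, and independent of $\omega$. Successive quantile functions recover the $M_k$ from them almost surely.

The plan lets a tenant play its strategy against the recovered announcements. It draws its tie-breaking numbers from its seed, and it names $q=H_k(m)$ when its score is $m$, or zero when it abstains. The events $\{M_k<m\}$ and $\{U_k<q\}$ agree almost surely. By the no-trace property, the tenant has the same outcome as an extra tenant in the game. By \eqref{eq:mecke}, the two welfares agree.

To check feasibility, let $Y$ be a bounded nonnegative function of $(\omega,U_1,\dots,U_{k-1})$, and let $g\ge0$. Adding a tenant that buys slot $k$ changes neither $Y$ nor $H_k$. Applying \eqref{eq:mecke} to the buyer of that slot gives
\[
\E\Big[Y\!\int g(q)\,q\,\nu_k(dq)\Big]=\E\big[Yg(U_k)\mathbf 1\{\text{slot $k$ is sold}\}\big]\le\E[Y]\int_0^1g(q)\,dq .
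\]
Letting $g$ range over indicators of rational intervals proves \eqref{eq:feasible}.
\end{proof}

Combining the preceding results yields the welfare theorem.

\begin{theorem}[Efficiency of every equilibrium]\label{thm:welfare}
Let $W_T$ be the welfare of any equilibrium of the clock, with capacity $s_t$ determined by the past of $\omega$.
\begin{enumerate}[label=(\alph*)]
\item If $W'_T$ is the welfare of any profile, with the same capacity and any tick, then
\[
\limsup_{T\to\infty}\,(W'_T-W_T)/T\le\bar s\,e(\varepsilon).
\]
In particular, for $\varepsilon=0$ every equilibrium maximizes long-run welfare among all profiles.
\item If $W'_T$ is the welfare of any scheduler whose capacity $s'_t$ satisfies $\E[s'_t\mid\omega]=s_t$, then
\[
\limsup_{T\to\infty}\,(W'_T-W_T)/T\le\sqrt{2\bar v\bar s}+3+\bar s\,e(\varepsilon).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:account} and Lemma~\ref{lem:compare}, every feasible plan for $\rho$ satisfies
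\begin{equation}\label{eq:dominate}
W_T\ge W_T^{\rm plan}-e(\varepsilon)\,\E N_T-o(T).
\end{equation}
Part (a) follows from Lemma~\ref{lem:profile}.

For (b), fix $a\in(0,1]$ and consider the following plan. Each tenant uses its seed to generate a private copy of the other tenants as $\omega$ unfolds. It runs the scheduler on this copy with itself added. If it is dismissed in the simulation, it leaves. If it is served in the simulation, it leaves with probability $a$ and otherwise joins the back of a line.

Let $m_k$ be the mass that joins during $(t_{k-1},t_k]$, where $t_0=0$. Given $\omega$, the scheduler has on average at most $k-i+1$ slots in $(t_i,t_k]$. Hence \eqref{eq:mecke} gives $\sum_{i<j\le k}m_j\le(1-a)(k-i)+1$. The mass in line after slot $k$ is therefore
\[
\max_{0\le i\le k}\sum_{i<j\le k}(m_j-\xi_j)\le1+\max_{0\le i\le k}\sum_{i<j\le k}(1-a-\xi_j).
\]
Kingman's inequality \cite{kingman} says that a random walk with step mean $-a$ and step variance one has expected supremum at most $1/(2a)$. At most two units of mass join between slots. So the expected mass in line never exceeds $3+1/(2a)$.

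By \eqref{eq:mecke}, the simulated outcomes have welfare $W'_T$. The plan loses the jobs that do not join, the waiting cost in line, and the jobs still in line at $T$. Since $\delta\le1$,
\[
\limsup_{T\to\infty}\,(W'_T-W_T^{\rm plan})/T\le a\bar v\bar s+3+1/(2a).
\]
If $2\bar v\bar s\ge1$, take $a=(2\bar v\bar s)^{-1/2}$. Otherwise take $a=1$; the line is then empty and the gap is at most $\bar v\bar s\le\sqrt{2\bar v\bar s}$. Now apply \eqref{eq:dominate}.
\end{proof}

Part (b) separates pricing from scaling. By Jensen's inequality, the averaged capacity $\E[s'_t\mid\omega]$ costs no more than $s'_t$. Suppose that averaging preserves the provisioning constraints, as it does for linear constraints. Then the clock, with an autoscaler that watches only $\omega$, comes within the stated gap of any fully informed joint controller, also after deducting capacity costs.

\section{Welfare and Profit in a Stationary Market}\label{sec:stationary}

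From now on $\omega$ is trivial. Tenants arrive with intensity $n\,dt\,\rho(dv,d\delta)$, where $n\ge1$ and
\[
\rho(dv,d\delta)=f(v,\delta)\,dv\,G(d\delta).
\]
Here $G$ is a probability distribution on $(0,1]$, and $G(z)$ is the probability of $\{\delta\le z\}$. Fix a target price $P^*$ and set
\[
\lambda:=\rho\{v\ge P^*\},\qquad V(\rho):=\int_{v\ge P^*}v\,d\rho .
\]
The leader runs the clock with constant capacity $n\lambda$. The fluid welfare is $nV(\rho)$ and the single-price fluid profit is $n(P^*-c)\lambda$.

\begin{assumption}\label{ass:regular}
There is $K\ge1$ such that $[P^*-1/K,P^*+1/K]\subset[0,\bar v]$ and, for all $v$ and $\delta$,
\[
f(v,\delta)\le K,\qquad|f(v,\delta)-f(P^*,\delta)|\le K|v-P^*|,\qquad f(v,\delta)\ge1/K\ \text{ if }|v-P^*|\le1/K .
\]
\end{assumption}

The letter $C$ denotes positive constants that depend only on $K,\bar v,c,\kappa$. In particular, they do not depend on $n$ or $G$. Define
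\begin{equation}\label{eq:ell}
\ell:=\inf_{0<a\le1}\Big\{na^2+\int_0^1\frac{dz}{a+G(z)}\Big\},\qquad\text{so that }\tfrac12\le\ell\le2n .
\end{equation}

\subsection{Existence of Equilibria}

The following argument uses distributional strategies, as in \cite{mascolell}.

\begin{proposition}\label{prop:exist}
In the stationary market, the clock has an equilibrium for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
Nothing is learned between slots, so it suffices to let tenants leave on arrival or just after a slot. The pure strategies of a tenant whose first slot is $k$ then form a countable product $\mathcal A_k$ of finite sets. Represent a profile by one measure on the compact space $[t_{k-1},t_k]\times[0,\bar v]\times[0,1]\times\mathcal A_k$ for each $k$, with the arrival intensity as its marginal. These profiles form a compact convex set in the product of the weak topologies.

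Let $\pi_j$ be a tenant's expected payoff accrued through slot $j$, plus $\bar v$ times the probability that it is still waiting. Play through slot $j$ depends on the profile only through finitely many Poisson means, which are masses of sets that are both open and closed. Hence $\pi_j$ is jointly continuous in the tenant's characteristics, its strategy, and the profile. The sequence $\pi_j$ is non-increasing. Its limit $\pi$ is therefore upper semicontinuous, and it equals the true payoff when $\delta>0$.

For $\delta>0$, truncation shows that $u$ is the supremum of the payoffs of the countably many strategies that leave by a fixed slot. Thus $u$ is lower semicontinuous in the profile, and nearly optimal strategies can be selected measurably.

For each $k$, the best responses are the measures that maximize the integral of $\pi$. They form a nonempty convex set, and the maximum is the integral of $u$. The integral of $\pi$ is jointly upper semicontinuous, and the integral of $u$ is lower semicontinuous by Fatou's lemma. So the best-response correspondence has a closed graph. A correspondence with closed graph and nonempty convex values, from a compact convex subset of a Hausdorff locally convex space to itself, has a fixed point \cite{glicksberg}. Implementing the fixed point through seeds gives an equilibrium.
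\end{proof}

\subsection{A Plan with Small Loss}

The plan below is used only in the analysis; neither the leader nor the tenants need to compute it. We also need it for an artificial population. Let $\rho^+$ be the average of $\rho$ and a point mass of size $\lambda$ at $(v,\delta)=(\bar v,1)$. Then $\rho^+\{v\ge P^*\}=\lambda$ and $V(\rho^+)=(V(\rho)+\lambda\bar v)/2$.

\begin{lemma}\label{lem:line}
Under Assumption~\ref{ass:regular}, for each $\rho'\in\{\rho,\rho^+\}$ the population $n\rho'$ has a feasible plan with $W_T^{\rm plan}/T\ge nV(\rho')-C\ell-o(1)$.
\end{lemma}
\begin{proof}
Let $\beta_0:=\min\{1/2,1/(4\lambda K^2)\}$ and fix $a\in(0,\beta_0]$. Use a line ordered by decreasing $\delta$. Let $Z_k$ be its mass after slot $k$, with $Z_0=0$, and put
\[
Y_k:=21/\beta_0+Z_{k-1},\qquad\beta_k:=21/Y_k-a\in[-\beta_0,\beta_0].
\]
The tenants arriving in $(t_{k-1},t_k]$ have mass $\rho'/\lambda$. Those with $v\ge\theta_k$ join and stay until served, and the others leave at once. We choose $\theta_k$ so that the joining mass is $1+\beta_k$. Assumption~\ref{ass:regular} gives $|\theta_k-P^*|\le2K\lambda|\beta_k|\le1/(2K)$. Consequently, the joining mass with $\delta\le z$ is at least $c_0G(z)$, where $c_0:=1/(4\lambda K^2)$. The line evolves by
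\[
Z_k=[Z_{k-1}+1+\beta_k-\xi_k]_+ .
\]

\emph{Waiting cost.} Let $Z_k(z)\le Z_k$ be the mass in line with $\delta>z$. These tenants are at the front, so $Z_k(z)=[Z_{k-1}(z)+m-\xi_k]_+$, where $0\le m\le1+\beta_k-c_0G(z)$. The conditional mean of $Z_k(z)^2-Z_{k-1}(z)^2$ is at most
\[
2(m-1)Z_{k-1}(z)+(m-1)^2+1\le44-2\big(a+c_0G(z)\big)Z_{k-1}(z).
\]
Summing over $k$ bounds the average of $\E Z_{k-1}(z)$ by $22/(a+c_0G(z))$. Taking $z=0$ also gives $\E Z_k^2\le44k$. Since $\delta=\int_0^1\mathbf 1\{\delta>z\}\,dz$, the waiting cost per unit time is at most
\begin{equation}\label{eq:wait}
2+\int_0^1\frac{22\,dz}{a+c_0G(z)}+o(1).
\end{equation}
The term $2$ covers the tenants that joined since the last slot.

\emph{Admission fluctuations.} Write $\Delta=Z_k-Z_{k-1}$ and $Y=Y_k$. The conditional mean of $\Delta$ is $\beta_k+I_k$, where
\[
0\le I_k:=e^{-(Z_{k-1}+1+\beta_k)}\le C/Y^2 .
\]
Since $Y+\Delta\ge1$, we have $Y\le(Y+\Delta)(1+|\Delta|)$. Therefore
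\[
\log\frac{Y+\Delta}Y\ge\frac\Delta{Y+\Delta}\ge\frac\Delta Y-\frac{\Delta^2+|\Delta|^3}{Y^2}.
\]
Also $|\Delta|\le\max\{2,\xi_k\}$, so $\Delta^2+|\Delta|^3$ has conditional mean at most $20$. The drift of $\log Y_k$ is thus at least
\[
\beta_k/Y-20/Y^2=Y^{-2}-a/Y\ge(Y^{-2}-a^2)/2 .
\]
Since $Z_k\le2k$, summation shows that the average of $\E Y_k^{-2}$ is at most $a^2+o(1)$. Hence the averages of $\E\beta_k^2$ and $\E I_k$ are at most $Ca^2+o(1)$. Since $Z_k\ge0$, the average of $\E\beta_k$ is at least $-Ca^2-o(1)$.

\emph{Value served.} The value joining in $(t_{k-1},t_k]$ is at least $V(\rho')/\lambda+P^*\beta_k-C\beta_k^2$. The expected value still in line at $T$ is $o(T)$, and there are $n\lambda$ slots per unit time. So the value served per unit time is at least $nV(\rho')-Cna^2-o(1)$. Subtract \eqref{eq:wait}, and choose $a/\beta_0$ to attain \eqref{eq:ell} within a factor of two.
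\end{proof}

\subsection{From Welfare to Profit}

Welfare is insensitive to small shifts in the price level, so revenue needs a further argument. We use the envelope identity of \cite{myerson}. The value $u(t,v,\delta)$ is a supremum of affine functions of $v$ with slopes in $[0,1]$, and it vanishes at $v=0$. Its derivative in $v$ is therefore non-decreasing, and for almost every tenant it equals the equilibrium probability of service. Let $\bar u$ and $\bar x$ be the averages of $u$ and of this derivative over $t\in[0,T]$. Then
\begin{equation}\label{eq:envelope}
\bar u(v,\delta)=\int_0^v\bar x(v',\delta)\,dv',\qquad\bar x(\cdot,\delta)\text{ is non-decreasing with values in }[0,1].
\end{equation}
Write $x^*(v):=\mathbf 1\{v\ge P^*\}$ for the fluid allocation.

\begin{theorem}[Loss in every equilibrium]\label{thm:upper}
Let Assumption~\ref{ass:regular} hold and let $0\le\varepsilon\le n^{-3}$. Every equilibrium of the clock with capacity $n\lambda$ satisfies
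\[
\liminf_{T\to\infty}\frac{W_T}T\ge nV(\rho)-C\ell,\qquad\liminf_{T\to\infty}\frac{\Pi_T}T\ge n(P^*-c)\lambda-C\ell .
\]
\end{theorem}
\begin{proof}
We have $n\lambda\,e(\varepsilon)\le C$, so the welfare bound follows from \eqref{eq:dominate} and Lemma~\ref{lem:line}.

Put $\bar p:=R_T/(n\lambda T)$. For $\rho'\in\{\rho,\rho^+\}$, Lemmas~\ref{lem:compare} and~\ref{lem:line} give
\begin{equation}\label{eq:below}
\int\bar u\,d\rho'+\lambda\bar p\ge V(\rho')-C\ell/n-o(1).
\end{equation}
Of the tenants arriving by $T$, at most $N_T+Q_T$ are ever served. By Proposition~\ref{prop:drain},
\begin{equation}\label{eq:flow}
\int(\bar x-x^*)\,d\rho\le o(1).
\end{equation}
Let $M:=\int|v-P^*|\,|\bar x-x^*|\,d\rho$. Payoffs and payments together do not exceed the value received, so
\begin{equation}\label{eq:above}
\int\bar u\,d\rho+\lambda\bar p\le\int v\bar x\,d\rho=V(\rho)-M+P^*\!\int(\bar x-x^*)\,d\rho\le V(\rho)-M+o(1).
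\end{equation}
Comparing with \eqref{eq:below} for $\rho$ gives $M\le C\ell/n+o(1)$.

Next, subtract \eqref{eq:above} from twice \eqref{eq:below} for $\rho^+$. This yields $\bar u(\bar v,1)\ge\bar v-\bar p-C\ell/n-o(1)$. Since $\bar u$ is non-increasing in $\delta$, \eqref{eq:envelope} gives, uniformly in $\delta$,
\begin{equation}\label{eq:level}
\int_0^{\bar v}(\bar x-x^*)\,dv=\bar u(\bar v,\delta)-\bar v+P^*\ge P^*-\bar p-C\ell/n-o(1).
\end{equation}

On each side of $P^*$, the function $|\bar x-x^*|$ is non-increasing in $|v-P^*|$. Hence the integral of $|v-P^*|\,|\bar x-x^*|$ over $[0,\bar v]$ is at most $C$ times its integral over $|v-P^*|\le1/K$, where $f\ge1/K$. Assumption~\ref{ass:regular} and \eqref{eq:flow} now give
\[
\iint f(P^*,\delta)(\bar x-x^*)\,dv\,dG\le\int(\bar x-x^*)\,d\rho+K\!\iint|v-P^*|\,|\bar x-x^*|\,dv\,dG\le CM+o(1).
\]
Together with \eqref{eq:level} and $f(P^*,\delta)\ge1/K$, this shows that $P^*-\bar p\le C\ell/n+o(1)$. Finally, $\Pi_T/T=n\lambda(\bar p-c)-o(1)$.
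\end{proof}

\section{Matching Lower Bounds for Joint Pricing and Scaling}

We keep the stationary market but give the leader arbitrary instruments. A \emph{mechanism} is any nonanticipating procedure that sets capacity, assigns slots, and collects nonnegative payments, together with an equilibrium of the tenants. It may observe arrival times and delay costs. We require only that a tenant can leave on arrival at no cost and that its available strategies do not depend on its private value. These properties were all that we used to obtain \eqref{eq:envelope} and $\E Q_T=o(T)$, so both hold for every mechanism.

If values and delay costs are dependent, screening through deliberate delay can beat every single price even at the fluid scale \cite{afeche}. The following assumption, used only for the lower bounds on profit loss, excludes this.

\begin{assumption}\label{ass:monopoly}
For every $\delta$, the class profit $\pi_\delta(P):=(P-c)\int_P^{\bar v}f(v,\delta)\,dv$ satisfies $\pi_\delta(P^*)-\pi_\delta(P)\ge(P-P^*)^2/K$ on $[0,\bar v]$.
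\end{assumption}

It holds, for example, when values are independent of delay costs and $P^*$ is the unique monopoly price, with a negative second derivative of profit there.

We first show that small distortions force tenants to wait.

\begin{lemma}\label{lem:window}
Let Assumption~\ref{ass:regular} hold and let $n^{-1/2}\le a\le1$. Suppose that a scheduler or mechanism satisfies the following along a sequence $T\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item the expected number of tenants with $v\ge P^*$ that arrive but are not served by $T$ is at most $CnaT$;
\item $\E\int_0^Ts_t\,dt\le(n\lambda+Cna)T$;
\item the expected total increase of $s_t$ on $[0,T]$ is at most $Cna^2T$.
\end{enumerate}
Then, along this sequence and with a larger constant $C$, the waiting cost per unit time is at least
\[
\frac1C\int_0^1\frac{dz}{a+G(z)}-C-o(1).
\]
\end{lemma}
\begin{proof}
Fix $z\in(0,1)$ and a constant $\gamma\in(0,1]$. Set $g:=a+G(z)$ and $\tau:=\gamma^2/(ng^2)\le1$. Let $A_t$ count the arrivals in $(t,t+\tau]$ with $v\ge P^*$ and $\delta>z$. Let $D_t$ count those among them not served by $T$, and let $B_t$ be the total increase of capacity in this window.

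The window has at most $\tau s_t+\tau B_t+1$ slots. So, for $t\le T-\tau$, the number of waiting tenants with $\delta>z$ satisfies
\[
Q_{t+\tau}(z)\ge[A_t-\tau s_t]_+-D_t-\tau B_t-1 .
\]
The variable $A_t$ is independent of $s_t$ and is Poisson with mean $m\ge n\tau(\lambda-K\bar vG(z))$. Take expectations, average over $t$, and apply Jensen's inequality to $s_t$. By (i)--(iii), the time average of $\E Q_t(z)$ is at least
\[
\E[A_0-m]_+-Cn\tau g-1-o(1)=\E[A_0-m]_+-C\gamma^2/g-1-o(1),
\]
where the $o(1)$ term is uniform in $z$.

For $m\ge1$, the central moments $m$ and $3m^2+m$ and H\"older's inequality give $\E[A_0-m]_+\ge\sqrt m/4$. If $g$ is below a threshold depending only on $\gamma,K,\bar v$, then $m\ge\lambda\gamma^2/(2g^2)\ge1$. Choosing $\gamma$ small makes the displayed bound at least $1/(Cg)-1-o(1)$. Above the threshold, the bound $1/(Cg)-C$ is trivial. The waiting cost rate is $\int_0^1Q_t(z)\,dz$, so integration completes the proof.
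\end{proof}

\begin{theorem}[Optimality of the order]\label{thm:lower}
Let Assumption~\ref{ass:regular} hold.
\begin{enumerate}[label=(\alph*)]
\item Every scheduler with capacity $n\lambda$ satisfies $\limsup_TW_T/T\le nV(\rho)-\ell/C+1$.
\item Under Assumption~\ref{ass:monopoly}, every mechanism, with any scaling policy, satisfies
\[
\limsup_{T\to\infty}\Pi_T/T\le n(P^*-c)\lambda-\ell/C+1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In each case, let $L$ be the fluid benchmark minus the upper limit. We may assume that $L<\infty$, and we work along a sequence attaining the upper limit. Let $w_T$ be the waiting cost per unit time on $[0,T]$.

In case (a), let $\bar x$ be the average probability of being served by $T$, and define $M$ as before. Then $\int\bar x\,d\rho\le\lambda$, so the identity in \eqref{eq:above} gives
\[
L+o(1)\ge nM+w_T .
\]
The density of values is at most $K$, so $M\ge(\int|\bar x-x^*|\,d\rho)^2/(4K)$.

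In case (b), use \eqref{eq:envelope} to write $\bar x(v,\delta)=\Pr(\tilde P_\delta\le v)$ for almost every $v$, where $\tilde P_\delta$ is a random price in $[0,\bar v]$. The expected payment plus waiting cost of a tenant is
\[
v\bar x-\bar u=\E\big[\tilde P_\delta\mathbf 1\{\tilde P_\delta\le v\}\big].
\]
Let $\bar s_T$ be the mean capacity on $[0,T]$ and $r_T$ its mean rate of increase. Assumption~\ref{ass:monopoly} gives
\[
L+o(1)\ge\frac nK\int\E(\tilde P_\delta-P^*)^2\,dG+w_T+c\Big(\bar s_T-n\!\int\bar x\,d\rho\Big)+\kappa r_T .
\]
The third term is at least $-o(1)$, because $\E Q_T=o(T)$. Also $\int|\bar x-x^*|\,dv=\E|\tilde P_\delta-P^*|$.

In both cases we conclude that $L\ge0$ and $w_T\le L+o(1)$. Put $a:=\sqrt{(L+1)/n}$. If $a>1$, then $L+1>n\ge\ell/2$ and we are done. Otherwise the bounds above show that, for large $T$,
\[
\int|\bar x-x^*|\,d\rho\le Ca,\qquad\bar s_T\le n\lambda+Cna,\qquad r_T\le Cna^2 .
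\]
The last two are immediate in case (a). Thus (i)--(iii) hold, where for (i) in case (b) we again use $\E Q_T=o(T)$. Lemma~\ref{lem:window} yields
\[
\ell\le na^2+\int_0^1\frac{dz}{a+G(z)}\le C(L+1).\qedhere
\]
\end{proof}

Myopic tenants that join a first-come-first-served queue are served in order of arrival. The next result shows that nearly delay-insensitive tenants then do not improve the cube-root order.

\begin{proposition}\label{prop:fifo}
Let Assumptions~\ref{ass:regular} and~\ref{ass:monopoly} hold, and let $G(1/K)\le1-1/K$. If a mechanism has constant capacity and the tenants it serves are served in order of arrival, then
\[
\limsup_{T\to\infty}\Pi_T/T\le n(P^*-c)\lambda-n^{1/3}/C+1 .
\]
\end{proposition}
\begin{proof}
Define $L$ and $a$ as in Theorem~\ref{thm:lower}(b). Fix a small constant $\gamma$. We may assume that $a$ is small in terms of $\gamma$, since otherwise $L+1=na^2\ge n/C$. Then (i) and (ii) hold.

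Take consecutive windows of lengths $\gamma^2/(na^2)$ and $\gamma^2/(na)$, placed uniformly at random in $[0,T]$. Let $A$ count the arrivals with $v\ge P^*$ in the first window; its mean is $m=\lambda\gamma^2/a^2$. Let $A'$ count the arrivals with $v\ge P^*$ and $\delta>1/K$ in the second; its mean is $m'\ge\gamma^2/(K^3a)$. Let $D$ and $D'$ count those among them not served by $T$.

By (i), $\E D\le C\gamma^2/a$ and $\E D'\le C$. By (ii), the two windows contain at most $m+C\gamma^2/a+1\le m+\sqrt m/2$ slots. The central limit theorem and Markov's inequality show that the event
\[
A\ge m+\sqrt m,\qquad D\le\sqrt m/2,\qquad A'\ge m'/2
\]
has probability at least $1/16$. On this event, the first-window tenants that are served are at least as numerous as the slots in both windows. So no tenant counted by $A'$ is served before the second window ends, and at least $A'-D'$ of them are waiting then. Hence
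\[
na^2\ge L\ge(m'/32-C)/K\ge1/(Ca),
\]
which gives $L+1=na^2\ge n^{1/3}/C$.
\end{proof}

\section{Examples}

\noindent\textbf{Growth of the loss.} Splitting the integral in \eqref{eq:ell} where $G(z)$ crosses $a$ gives the following orders. In the last row the constants depend on the share $g_0>0$.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Delay costs & Order of the integral for small $a$ & Order of $\ell$\\
\midrule
$G(z)=z^\alpha$, $0<\alpha<1$ & $1$ & $1$\\
$G(z)=z$ & $\log(1/a)$ & $\log n$\\
$G(z)=z^\alpha$, $\alpha>1$ & $a^{1/\alpha-1}$ & $n^{(\alpha-1)/(3\alpha-1)}$\\
Least cost $\delta_0$, held by a share $g_0$ & $1+\delta_0/a$ & $1+(n\delta_0^2)^{1/3}$\\
\bottomrule
\end{tabular}
\end{center}

For fixed $G$, monotone convergence shows that $\ell$ is bounded in $n$ if and only if $\int_0^1dz/G(z)<\infty$. Moreover, $\ell\le2(nz^2)^{1/3}+1/G(z)$ for each $z\in(0,1]$, while $G(z)=0$ implies $\ell\ge(nz^2)^{1/3}$. So $\ell/n^{1/3}\to0$ if and only if the delay costs are not bounded away from zero.

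\medskip\noindent\textbf{Logarithmic-utility demand.} Give class $k$ the delay cost $\delta_k$ and the value density $w_k/v^2$ on $[P_{\min},w_k]$. A myopic tenant facing a price $P\ge P_{\min}$ and a delay $D$ buys if $v\ge P+\delta_kD$. This produces the demand $[w_k/(P+\delta_kD)-1]_+$ of \cite{yan}. Choose units so that all $\delta_k\le1$. Assumption~\ref{ass:regular} holds whenever $P_{\min}<P^*<\min_kw_k$.

Assign the residual classes a small cost $\delta_0>0$ in place of zero. By Theorem~\ref{thm:upper}, every equilibrium loses $O(1+(n\delta_0^2)^{1/3})$, which is bounded if $\delta_0\le n^{-1/2}$. If all $w_k$ equal $w$ and $P^*=\sqrt{cw}$, then $\pi_\delta(P^*)-\pi_\delta(P)=(P-P^*)^2/P$ on $[P_{\min},w]$. Assumption~\ref{ass:monopoly} then holds with $\bar v=w$, so Theorem~\ref{thm:lower}(b) applies as well.

\section{Conclusion and Future Work}

For Poisson single-job tenants with positive delay costs, and capacity that does not react to prices, a descending price keeps the hidden backlog drainable. Up to a tick error, it makes every equilibrium welfare-optimal among all strategy profiles. In regular stationary markets it attains the optimal order of welfare loss, and also of profit loss at a common nondegenerate monopoly price. Nearly delay-insensitive tenants lower this loss because they absorb demand fluctuations by waiting.

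Several questions remain open. We proved existence only for stationary markets with a positive tick, and we treated the clock as instantaneous. Tenants with many jobs fall outside the model, since their purchases affect the prices they later face. We also have not determined the optimal profit when screening by delay is worthwhile.

\end{document}
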